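# A Short Proof of the Oracle Inequality for Constrained Out-of-Distribution Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider adapting a linear predictor to a new environment by least squares, subject to risk constraints from $m$ training environments. Wang et al. [2023] gave an oracle inequality for this estimator by bounding the complexity of the random constraint set. We give a short proof that needs no complexity bound. Averaging the constraints places the whole set in a ball, whose radius is governed by the distance from the origin to the convex hull of the spurious coefficients. A comparison with ordinary least squares then completes the argument. The resulting bound is sharper than the original, and covers every noise level and every threshold that admits the invariant predictor.

## 1 INTRODUCTION

A central difficulty in out-of-distribution (OOD) prediction is that a few training environments may not suffice to identify an invariant predictor [Arjovsky et al., 2019, Rosenfeld et al., 2021]. Wang et al. [2023] proposed to use such environments only to rule out models, and to choose among the remaining ones with labeled test samples. Their main theorem (Proposition 2) quantifies the benefit in Gaussian linear regression: the cost of estimating the spurious coefficients decreases with $m$, polynomially at first and then exponentially.

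The original argument starts from the probability that a fixed model satisfies all the constraints. Unfortunately, this pointwise estimate must then be turned into a high-probability bound on the complexity of a random set, and that bound into an oracle inequality.

In this work we avoid all three steps. Once the risk of the invariant predictor is subtracted, each constraint is *affine in the coefficient vector of its environment*. A feasible model therefore satisfies the same inequality at every point in the convex hull of these vectors, and one point is enough. The mean of the vectors gives the polynomial rate. The origin, which the hull is likely to contain when $m$ is large, gives the exponential rate. Apart from elementary facts, we use only Carathéodory's theorem and the standard singular value bound for a Gaussian matrix.

Sec. 2 states the result of Wang et al. and its implicit conventions. Sec. 3 locates the constraint set, and Sec. 4 completes the proof. We discuss related work in Sec. 5 and conclude in Sec. 6.

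## 2 CONSTRAINED ADAPTATION AND ITS GUARANTEE

**Notations** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\lesssim,\asymp$ hide universal constants. The quantities $n_*,d_{spu},\sigma_y,\bar\beta^e_{spu}$ of Wang et al. are abbreviated to $n,k,\sigma,b_e$, and $d=d_{inv}+k$. Since $\mathbb E e^{\chi_j^2/4}=2^{j/2}\le e^{j/2}$, Markov's inequality gives

$$\mathbb P(\chi^2_j>2j+4t)\le e^{-t}.\tag{1}$$

**The linear model** In environment $e\in[m]\cup\{*\}$, data are generated as

$$x=M\begin{bmatrix}x_{inv}\\ x_{spu}\end{bmatrix}\sim\mathcal N(0,S),\qquad y=\bar\beta_{inv}^\top x_{inv}+b_e^\top x_{spu}+\sigma\xi,$$

where $M$ and $S$ are invertible and $\xi\sim\mathcal N(0,1)$ is independent noise. The training coefficients $b_1,\dots,b_m$ are i.i.d. $\mathcal N(0,k^{-1}I_k)$. The test coefficient $b_*\in\mathbb R^k$ is fixed and arbitrary. The invariant predictor is $\bar\theta_{inv}=M^{-\top}(\bar\beta_{inv},0)$. Let $R_e(\theta)=\mathbb E_e(y-\theta^\top x)^2$, and let $\Delta(\theta)=R_*(\theta)-\sigma^2$ be the excess test risk over the Bayes predictor.

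Training samples are infinite, so the constraints involve population risks. Given thresholds $\rho_e\ge R_e(\bar\theta_{inv})$, which may be equal and may depend on the training environments, define the constraint set and its *slack* by

$$\mathcal C_{tr}=\{\theta:R_e(\theta)\le\rho_e\ \ \forall e\in[m]\},\qquad \delta=\max_{e\in[m]}\big(\rho_e-R_e(\bar\theta_{inv})\big).$$

Let $\Theta$ be a closed set containing $\bar\theta_{inv}$. From $n$ independent test samples we compute

$$\hat\theta\in\mathop{\arg\min}_{\theta\in\Theta\cap\mathcal C_{tr}}\sum_{i=1}^n(y_i^*-\theta^\top x_i^*)^2,$$

and compare it with the oracle value $\Delta_0=\inf_{\theta\in\Theta\cap\mathcal C_{tr}}\Delta(\theta)$. The inclusion $\bar\theta_{inv}\in\Theta$ is used only to ensure that $\hat\theta$ exists and that $\Delta_0\le\Delta(\bar\theta_{inv})$.

Finally, put $\lambda=\|\mathrm{Cov}(x_{spu})\|$. Wang et al. take standard Gaussian inputs, a well-conditioned $M$, and a ball $\Theta$ of constant radius $U>\|M\|^{-1}$. In their setup $\lambda\le\|M^{-1}\|^2$ is thus bounded by a constant. If the standard Gaussian law is instead assigned to $(x_{inv},x_{spu})$, then $\lambda=1$.

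**The guarantee** Our goal is the following result.

**Proposition 1** (Wang et al., 2023, Proposition 2). *Let $\delta=0$, $m\ge2$ and $\sigma,\lambda\lesssim1$. There are constants $c_1,c_2,c_3$ such that for $n\ge3d$ and any $b_*$, with probability at least $1-n^{-9}$,*

$$\Delta(\hat\theta)\le c_1\Delta_0+\epsilon_n^2\le c_1\Delta(\bar\theta_{inv})+\epsilon_n^2,$$

$$\epsilon_n^2=c_2\frac{\sigma d_{inv}+\log n}{n}+c_3\,\sigma\min\left\{\sqrt{\frac{k\log m}{nm}},\ \frac{2^{-m/k}k}{n}\right\}.$$

The printed statement does not specify the threshold, and does not list the conditions $m\ge2$ and $\sigma\lesssim1$. Zero slack is the setting of the original proof's key estimate (see Sec. 3.1). None of these three conventions can be omitted, as the next example shows.

**Example 1.** Take $M=S=I$, $d_{inv}=1$, $\bar\beta_{inv}=0$, $b_*=0$ and $\Theta=\{\|\theta\|\le2\}$, so that $\Delta_0=0$.

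**Lemma 2.** *In Example 1, for any fixed $c_1,c_2,c_3$, the bound in Proposition 1 fails with probability at least $1/4-o(1)$ along each of the following sequences:*

*(i) $\sigma=1$, $m=k^2$, $n=k^{15}\to\infty$, with any common threshold $\rho_e\equiv\rho\ge\max_{e\in[m]}R_e(\bar\theta_{inv})$;*

*(ii) $\sigma=1$, $m=1$, $n=k^{15}\to\infty$, with $\delta=0$;*

*(iii) $k=1$, $m=2$, $\sigma=n^{1/4}\to\infty$, with $\delta=0$.*

*Proof.* Deferred to Sec. S1. The lemma is not used elsewhere. □

We will deduce Proposition 1 from a bound that holds for all $\delta,m,\sigma$ and $\lambda$ (Proposition 6).

## 3 LOCATING THE CONSTRAINT SET

We first change coordinates. Set

$$z=S^{-1/2}x,\qquad w=S^{1/2}(\theta-\bar\theta_{inv}),\qquad Ab=S^{1/2}M^{-\top}(0,b).$$

Then $z\sim\mathcal N(0,I_d)$ and $b^\top x_{spu}=\langle Ab,z\rangle$, so $\|Ab\|^2\le\lambda\|b\|^2$. In environment $e$ we have $y-\theta^\top x=\langle Ab_e-w,z\rangle+\sigma\xi$. Writing $w_*=Ab_*$, we obtain

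$$R_e(\theta)=\sigma^2+\|w-Ab_e\|^2,\qquad \Delta(\theta)=\|w-w_*\|^2.$$

Let $K$ and $\hat w$ be the images of $\Theta\cap\mathcal C_{tr}$ and $\hat\theta$. Expanding $R_e(\theta)\le R_e(\bar\theta_{inv})+\delta$ shows that

$$\|w\|^2\le2\langle w,Ab_e\rangle+\delta\qquad\text{for all }w\in K,\ e\in[m].\tag{2}$$

### 3.1 WHY NOT ONE MODEL AT A TIME?

When $\delta=0$, a fixed $w\ne0$ can satisfy (2) only if $m$ independent symmetric variables are all positive. This has probability at most $2^{-m}$, which is one of the two pointwise estimates in the argument of Wang et al. But $\hat w$ is chosen from a continuum after seeing the data, so these estimates do not apply to it directly. It is easier to combine the $m$ inequalities first, using weights that do not depend on $w$.

### 3.2 AVERAGING THE CONSTRAINTS

Let $p$ be the point of $\mathrm{conv}\{b_1,\dots,b_m\}$ closest to the origin.

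**Lemma 3.** *Every $w\in K$ satisfies $\|w\|^2\le4\lambda\|p\|^2+2\delta$.*

*Proof.* A convex combination of the inequalities (2) gives

$$\|w\|^2\le2\langle w,Ap\rangle+\delta\le\tfrac12\|w\|^2+2\lambda\|p\|^2+\delta.\qquad\square$$

**Lemma 4.** *With probability at least $1-e^{-k}$, we have $\|p\|^2\le\frac6m\mathbf 1_{\{m<10k\}}$.*

*Proof.* If $m<10k$, use $\|p\|^2\le\|\frac1m\sum_eb_e\|^2\sim\chi^2_k/(mk)$ and (1) with $t=k$.

Let $m\ge10k$. For each $k$-element set $J\subset[m]$, let $p_J$ be the point of $\mathrm{conv}\{b_e:e\in J\}$ closest to the origin. Suppose $p\neq0$. The optimality of $p$ gives

$$\langle b_e,p\rangle\ge\|p\|^2>0\qquad\text{for all }e\in[m].$$

A convex combination representing $p$ can therefore only involve vectors in the $(k-1)$-dimensional hyperplane $\langle\cdot,p\rangle=\|p\|^2$. By Carathéodory's theorem at most $k$ of them are needed, so $p=p_J$ for some $J$.

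Now fix $J$ and condition on $(b_e)_{e\in J}$. The $m-k$ events $\langle b_e,p_J\rangle>0$ with $e\notin J$ are independent, and by symmetry each has probability at most $1/2$. Hence

$$\mathbb P(p\ne0)\le\binom mk2^{k-m}\le4^k(3/4)^m\le e^{-k},$$

where we used $\binom mk2^{-k}\le(3/2)^m$ and $4(3/4)^{10}<e^{-1}$. □

## 4 THEORETICAL ANALYSIS

We now combine the above with the usual least squares rate, which holds over any closed set.

**Analysis setup** Let $Z\in\mathbb R^{n\times d}$ have the whitened test inputs as rows, so its entries are i.i.d. standard Gaussian. For $s\ge0$, its singular values lie in $[\sqrt n-\sqrt d-s,\ \sqrt n+\sqrt d+s]$ with probability at least $1-2e^{-s^2/2}$ [Davidson and Szarek, 2001; Vershynin, 2012, Corollary 5.35]. Consequently, there is a universal $c$ such that for $n\ge3d$, with probability at least $1-n^{-10}$,

$$c^{-1}\sqrt n\,\|v\|\le\|Zv\|\le c\sqrt n\,\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{3}$$

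Indeed, $s=\sqrt n/4$ gives $c=6$ as soon as $2e^{-n/32}\le n^{-10}$. For the finitely many remaining pairs $(n,d)$, the matrix $Z$ has full column rank almost surely, so it suffices to enlarge $c$.

Let $w_0$ be a point of $K$ closest to $w_*$, so that $\|w_0-w_*\|^2=\Delta_0$.

**Lemma 5.** *For $n\ge3d$, with probability at least $1-2n^{-10}$,*

$$\Delta(\hat\theta)\lesssim\Delta_0+\sigma^2\,\frac{d+\log n}{n}.\tag{4}$$

*Proof.* Let $\tilde w$ be the unconstrained least squares solution. Then $Z(\tilde w-w_*)$ is the projection of the noise vector onto the column space of $Z$, so $\|Z(\tilde w-w_*)\|^2\sim\sigma^2\chi^2_d$. By Pythagoras' theorem, $\hat w$ minimizes $\|Z(w-\tilde w)\|$ over $K$. Thus

$$\|Z(\hat w-w_*)\|\le\|Z(w_0-\tilde w)\|+\|Z(\tilde w-w_*)\|\le\|Z(w_0-w_*)\|+2\|Z(\tilde w-w_*)\|.$$

Applying (3), and (1) with $t=10\log n$, gives

$$\|\hat w-w_*\|\le c^2\sqrt{\Delta_0}+2c\sigma\sqrt{(2d+40\log n)/n}.\qquad\square$$

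**A sharper oracle inequality** We can now prove the main result.

**Proposition 6.** *Let $m\ge1$, $\sigma>0$, $b_*\in\mathbb R^k$ and the thresholds $\rho_e\ge R_e(\bar\theta_{inv})$ be arbitrary. For $n\ge3d$, with probability at least $1-n^{-9}$,*

$$\Delta(\hat\theta)\lesssim\Delta_0+\sigma^2\,\frac{d_{inv}+\log n}{n}+\min\left\{\frac{\sigma^2k}{n},\ \frac\lambda m\mathbf 1_{\{m<10k\}}+\delta\right\}.\tag{5}$$

*Proof.* If $k\le10\log n$, then (4) already implies (5). Otherwise $e^{-k}\le n^{-10}$, so the conclusions of Lemmas 4 and 5 both hold with probability at least $1-3n^{-10}\ge1-n^{-9}$. We have $\|\hat w-w_*\|\le\|w_0-w_*\|+\|w_0\|+\|\hat w\|$. Since $w_0,\hat w\in K$, Lemmas 3 and 4 give

$$\Delta(\hat\theta)\lesssim\Delta_0+\frac\lambda m\mathbf 1_{\{m<10k\}}+\delta.\tag{6}$$

Taking the smaller of (4) and (6) proves (5). □

*Proof of Proposition 1.* Let $T$ be the minimum in (5), with $\delta=0$. The inequalities $\min\{a,b\}\le\sqrt{ab}$ and $\mathbf 1_{\{m<10k\}}\le2^{10-m/k}$ give, respectively,

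$$T\le\sigma\sqrt{\frac{\lambda k}{nm}},\qquad T\le\frac{\sigma^2k}{n}\mathbf 1_{\{m<10k\}}\le2^{10}\sigma^2\,\frac{2^{-m/k}k}{n}.$$

It remains to use $\sigma,\lambda\lesssim1$, $\log m\ge\log2$ and $\Delta_0\le\Delta(\bar\theta_{inv})$. □

Proposition 6 improves on Proposition 1 in two regimes. With $\delta=0$ and $\sigma,\lambda\asymp1$, we observe the following.

(i) When $n\asymp k$, the term due to the spurious features is $\mathcal O(1/m)$, compared with $\mathcal O(\sqrt{(\log m)/m})$.

(ii) When $m\ge10k$, this term is zero. In fact, $\mathcal C_{tr}=\{\bar\theta_{inv}\}$ with probability at least $1-e^{-k}$.

Moreover, (6) holds with probability at least $1-e^{-k}$ for every $n$, and does not involve $d_{inv}$. The constraints thus also help with the invariant component, an effect that Wang et al. left unanalyzed.

## 5 RELATED WORK

The estimator and Proposition 1 are due to Wang et al. [2023], and theirs is the only earlier proof we know of. Our account of it follows the outline in their main text. We have not examined the full version in their supplement, and we use none of their intermediate results. Ha and Chen [2025] and Kostin et al. [2026] also study adaptation with few labeled samples in linear causal models. They analyze different procedures, based on fine-tuning and aggregation, respectively.

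The ingredients of our proof are classical. The point $p$ is the *maximin effect* of Meinshausen and Bühlmann [2015] for the vectors $b_e$ under an isotropic design. They characterized this effect as the point of the convex hull closest to the origin, and noted that it vanishes when the hull contains the origin. In their language, (2) is a lower bound on explained variance, and Lemma 3 is an easy variant of their reasoning.

The probability that $p\ne0$ was computed exactly by Wendel [1962]. To keep Lemma 4 self-contained, we used the union bound from sample compression [Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995]. Lemma 5 is the standard projection argument for constrained least squares. Our contribution is the observation that these facts suffice for Proposition 1, together with the sharper bound (5) and the examples in Lemma 2.

## 6 CONCLUSION

In this work we gave a short proof of the oracle inequality for constrained adaptation. The inequality follows from taking the better of two bounds: the ordinary least squares rate, which uses only the test samples, and the radius of the constraint set, which uses only the training environments. Like the original result, ours assumes the square loss, a common input covariance and infinite training samples. Whether a similar averaging argument explains the benefit of constraints in classification is a question for future work.

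## Supplementary Material

### S1 PROOF FOR LEMMA 2

In Example 1 we have $w=\theta$, $w_*=0$ and $Ab_e=(0,b_e)$. Write the unconstrained least squares solution as $\tilde w=ru$, where $r=\|\tilde w\|$. By rotation invariance $u$ is uniform on the unit sphere, and it is independent of the training environments. By (3), with probability tending to one,

$$r^2\asymp\sigma^2Q/n,\qquad\text{where } Q=\|Z\tilde w\|^2/\sigma^2\sim\chi_d^2.$$

In all three cases $r\to0$ in probability, so $\tilde w\in\Theta$ with probability tending to one. At $\tilde w$, constraint $e$ reads

$$r^2-2r\langle u,Ab_e\rangle\le\rho_e-R_e(\bar\theta_{inv}).\tag{S1}$$

It holds in particular when $r\le2\langle u,Ab_e\rangle$. If $\tilde w$ is feasible, then $\hat w=\tilde w$ and $\Delta(\hat\theta)=r^2$.

**Cases (i) and (ii)** By $\chi^2$ concentration, with probability tending to one we have $r^2\asymp k/n=k^{-14}$ and $\frac12\le\|b_e\|\le2$ for all $e\in[m]$. On the other hand, $\epsilon_n^2=\mathcal O((\log k)/n)$ in both cases. It thus suffices to show that $\tilde w$ is feasible with probability at least $1/2-o(1)$.

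Let $e_0\in[m]$ maximize $\|b_e\|$. The variable $\sqrt d\,\langle u,Ab_{e_0}\rangle/\|b_{e_0}\|$ converges in law to $\mathcal N(0,1)$, while $\sqrt d\,r\to0$ in probability. Hence constraint $e_0$ holds with probability at least $1/2-o(1)$. This settles (ii).

In case (i), the right side of (S1) is at least $\|b_{e_0}\|^2-\|b_e\|^2$. The density of $\chi^2_2$ is at most $1/2$, and by convolution so is that of $\chi_k^2$ for $k\ge2$. Any two of the $\|b_e\|^2$ are therefore within $k^{-6}$ of each other with probability at most $k^{-5}$. There are fewer than $k^4$ pairs, so with probability at least $1-1/k$ the right side of (S1) exceeds $k^{-6}$ for all $e\neq e_0$. With probability tending to one, the left side is at most $r^2+4r=\mathcal O(k^{-7})$, so all these constraints hold as well.

**Case (iii)** The joint law of $(u,b_1,b_2)$ does not depend on $n$, and $r\to0$ in probability. Thus the probability that $r\le2\langle u,Ab_e\rangle$ for both $e=1,2$ tends to $1/4$. Since $r^2\asymp n^{-1/2}Q$ with $Q\sim\chi^2_2$, while $\epsilon_n^2=\mathcal O(n^{-3/4})$, we also have $\mathbb P(r^2>\epsilon_n^2)\to1$. □
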